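\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{\mathbf{x}_*}
\newcommand{\ny}[2]{\|#1\|_{y(#2)}}

\begin{document}

\title[A short convergence proof for the gradient-push algorithm]{A short proof of the convergence result for the gradient-push algorithm with constant stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gradient-push algorithm minimizes the average $f$ of $n$ local costs held by the vertices of a directed graph. H.~Choi, W.~Choi and G.~Kim proved that, with a constant stepsize $\alpha$ of order up to $1/L$, it converges linearly to an $O(\alpha)$-neighborhood of the minimizer in two cases: 1) the local costs are $L$-smooth and strongly convex, 2) they are $L$-smooth convex quadratics and $f$ is strongly convex. We give a short proof of this theorem for the full range of stepsizes. It consists of one energy estimate and a comparison with the same algorithm run with its gradients frozen at the minimizer. The proof involves no fixed point and does not separate the two cases. It applies to all convex smooth local costs with a strongly convex average.
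\end{abstract}

\maketitle

\section{Introduction}\label{sec-1}

Suppose that $n$ agents cooperate to solve
\begin{equation}\label{eq-problem}
\min_{x\in\R^d} f(x)=\frac1n\sum_{k=1}^n f_k(x),
\end{equation}
where agent $k$ has access to the cost $f_k:\R^d\to\R$ and to no other. The aggregate cost $f$ will always be strongly convex, and $x_*$ denotes its minimizer.

When the links between agents are one-way, the basic method for \eqref{eq-problem} is the gradient-push algorithm of Nedi\'c and Olshevsky \cite{NO1}. Given a stepsize $\alpha>0$, points $x_i(0)\in\R^d$ and weights $y_i(0)=1$, it computes for $t\ge0$
\begin{equation}\label{eq-gp}
\begin{aligned}
w_i(t+1)&=\sum_{j=1}^n W_{ij}x_j(t), & y_i(t+1)&=\sum_{j=1}^n W_{ij}y_j(t),\\
z_i(t+1)&=\frac{w_i(t+1)}{y_i(t+1)}, & x_i(t+1)&=w_i(t+1)-\alpha\nabla f_i(z_i(t+1)).
\end{aligned}
\end{equation}
The following standing assumptions are those of \cite{CCK}.

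\begin{ass}\label{ass-1}
The graph $G$ with an edge from $j$ to $i$ whenever $W_{ij}>0$ is strongly connected, and $W_{ii}>0$ for all $i$.
\end{ass}
\begin{ass}\label{ass-2}
The entries of $W$ are nonnegative and each column sums to $1$.
\end{ass}
\begin{ass}\label{ass-3}
Each $f_k$ is $L_k$-smooth, that is, $\nabla f_k$ is $L_k$-Lipschitz. We put $L=\max_k L_k$.
\end{ass}

Thus $W^\top$ is the transition matrix of an irreducible aperiodic Markov chain. By the convergence theorem for such chains \cite[Section 1.5 and Theorem 4.9]{LP}, there are a positive probability vector $\pi$ with $W\pi=\pi$ and constants $a>0$, $\lambda\in(0,1)$ such that
\begin{equation}\label{eq-pf}
|||W^t-\pi1_n^\top|||\le a\lambda^t\qquad\text{for all }t\ge0,
\end{equation}
where $|||\cdot|||$ is the Euclidean operator norm.

\subsection{Results for the gradient-push algorithm with constant stepsize}

The original works \cite{NO1,NO2} concern diminishing stepsizes. For a constant stepsize, the work \cite{CKY} proved linear convergence to an $O(\alpha)$-neighborhood of $x_*$ under a restriction of order $1/L^2$ on $\alpha$. On undirected graphs, stepsizes of order $1/L$ were known to be admissible for decentralized gradient descent with convex local costs \cite{YLY}. Choi, Choi and Kim reached this order on directed graphs.

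\begin{thm}[{\cite[Theorem 1.2]{CCK}}]\label{thm-cck}
Assume that we are in one of the following cases.
\begin{itemize}
\item Case 1: Every $f_k$ is $\mu_k$-strongly convex, and $\alpha_0=\min_k\frac{2n\pi_k}{L_k+\mu_k}$.
\item Case 2: $f_k(x)=\frac12x^\top A_kx+B_kx$, where $A_k$ is symmetric positive semi-definite with largest eigenvalue $L_k$, the cost $f$ is $\mu$-strongly convex, and $\alpha_0=\min_k\frac{2n\pi_k}{L_k+\epsilon}$ with an arbitrary fixed $\epsilon>0$.
\end{itemize}
Then for all $\alpha\in(0,\alpha_0]$ and $1\le k\le n$, the iterates $z_k(t)$ converge linearly to an $O(\alpha)$-neighborhood of $x_*$.
\end{thm}

We take the conclusion in the uniform sense that
\begin{equation}\label{eq-meaning}
\|z_k(t+1)-x_*\|\le C_1(1-C_2\alpha)^t+C_3\alpha\qquad\text{for all }t\ge0,
\end{equation}
with positive constants $C_1,C_2,C_3$ independent of $t$ and of $\alpha\in(0,\alpha_0]$. Our purpose is to give a short proof of Theorem \ref{thm-cck}. The argument yields the following more general statement, in which $\xs=(x_*,\dots,x_*)$ and $g_*=(\nabla f_1(x_*),\dots,\nabla f_n(x_*))$.

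\begin{thm}\label{thm-main}
Let every $f_k$ be convex and let $f$ be $\mu$-strongly convex. Let $\delta\in(0,1)$, and suppose that $\alpha>0$ satisfies
\begin{equation}\label{eq-step}
\alpha L_k\le2(1-\delta)\,n\pi_k\qquad\text{for }1\le k\le n.
\end{equation}
Then for all $t\ge0$ and $1\le k\le n$,
\begin{equation}\label{eq-main}
\|z_k(t+1)-x_*\|\le K(1-c\mu\alpha)^t\|x(0)-\xs\|+K\frac{L}{\mu}\|g_*\|\,\alpha,
\end{equation}
where $c,K>0$ depend only on $W$ and $\delta$, and $c\mu\alpha<1$.
\end{thm}

Every $\alpha<\min_k 2n\pi_k/L_k$ satisfies \eqref{eq-step} for some $\delta$. For $n=1$ this is the sharp condition $\alpha<2/L$ of gradient descent. The results are compared in Table \ref{tab-1}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Result & Local costs & Stepsize\\
\hline
\cite{CKY} & possibly nonconvex & $\alpha=O(1/L^2)$\\
\hline
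\cite{CCK}, Case 1 & strongly convex & $\alpha\le\min_k 2n\pi_k/(L_k+\mu_k)$\\
\hline
\cite{CCK}, Case 2 & convex quadratic & $\alpha<\min_k 2n\pi_k/L_k$\\
\hline
Theorem \ref{thm-main} & convex & $\alpha<\min_k 2n\pi_k/L_k$\\
\hline
\end{tabular}
\vspace{0.1cm}
\caption{Conditions for linear convergence of \eqref{eq-gp} to an $O(\alpha)$-neighborhood of $x_*$. In all rows the local costs are smooth and $f$ is strongly convex.}\label{tab-1}
\end{table}

\subsection{Comparison with earlier arguments}

The only earlier proof of Theorem \ref{thm-cck} known to us is the one in \cite{CCK}. It replaces $y(t)$ by its limit $n\pi$ to obtain a time-independent map $T_\alpha$, and then establishes four theorems. First, $T_\alpha$ is a contraction; the two cases are handled separately, the second by compactness and a study of equality cases. Second, the fixed points $w^\alpha$ are bounded uniformly in $\alpha$. Third, the iterates converge to $w^\alpha$ despite the error made in replacing $y(t)$. Fourth, the disagreement of $w^\alpha$ and the error of its average are both $O(\alpha)$. For symmetric $W$, the analyses in \cite{LM,VMD} also pass through a fixed point and its distance to $x_*$.

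We keep $y(t)$ and use it as the weight of our norm. If all local costs have the same minimizer, one energy estimate shows that each sufficiently late step of \eqref{eq-gp} shrinks the distance to that minimizer by the factor $1-c\mu\alpha$. In general we subtract the trajectory whose gradients are frozen at $x_*$. This trajectory is explicit and stays within $O(\alpha)$ of $x_*$. The difference obeys the recursion for costs with a common minimizer, up to an error $O(\alpha^2)$, and a geometric series finishes the proof. The energy estimate takes the place of the first theorem above, and the subtraction takes the place of the other three.

The ingredients have precedents. The row-stochastic form of push-sum goes back at least to \cite{NO2}, and Lin and Liu \cite{LL} identified $y(t)/n$ as its absolute probability sequence. The variance identity in Lemma \ref{lem-mix} is standard in the study of weighted averaging \cite{TN,NL}. Theorem \ref{thm-contr} is a quantitative, nonlinear version of the observation, made in \cite{CCK} for Case 2, that the gradient step and the mixing step cannot both preserve the norm. A comparison sequence built from gradients at the minimizer was used for random reshuffling in \cite{MKR}. For symmetric $W$, the limit of our sequence \eqref{eq-r} appears in \cite{VMD} as the leading term of the disagreement of the fixed point.

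Section \ref{sec-2} states the two intermediate results. The first is proved in Section \ref{sec-3}, and the second in Section \ref{sec-4}, where the proofs of Theorems \ref{thm-main} and \ref{thm-cck} are completed. Section \ref{sec-5} contains complements that those proofs do not use.

\medskip
\noindent\textbf{Notation}
\begin{itemize}
\item $1_n\in\R^n$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm.
\item An array $v=(v_1,\dots,v_n)$ of vectors in $\R^d$ is regarded as an $n\times d$ matrix with rows $v_k$. Thus $(Wv)_i=\sum_jW_{ij}v_j$ and $\|v\|^2=\sum_k\|v_k\|^2$.
\item For a positive vector $y\in\R^n$, the arrays $yv$ and $v/y$ have rows $y_kv_k$ and $v_k/y_k$, and $\|v\|_y^2=\sum_ky_k\|v_k\|^2$.
\item $\nabla F(v)$ has rows $\nabla f_k(v_k)$. Likewise $\nabla\Phi(v)$ has rows $\nabla\phi_k(v_k)$, for the functions $\phi_k$ introduced below.
\end{itemize}

\section{Convergence results}\label{sec-2}

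From now on the hypotheses of Theorem \ref{thm-main} are in force. We first fix the constants. The entries of $y(t)=W^t1_n$ are positive, sum to $n$, and converge to those of $n\pi$ by \eqref{eq-pf}. Hence
\[
\eta:=\inf\{W_{ij}y_j(t):\ W_{ij}>0,\ t\ge0\}\in(0,1],
\]
and $y_j(t)\ge\eta$ for all $j$ and $t$. There is also an integer $t_0\ge1$, depending only on $W$ and $\delta$, such that
\begin{equation}\label{eq-t0}
\alpha L_k\le 2(1-\delta)n\pi_k\le(2-\delta)\,y_k(t)\qquad\text{for all $k$ and all }t\ge t_0.
\end{equation}
Summing \eqref{eq-step} over $k$ and using $n\mu\le\sum_kL_k$, we get
\begin{equation}\label{eq-sum}
\alpha L\le\alpha\sum_{k=1}^nL_k\le2n,\qquad\alpha\mu\le2,\qquad\mu\le L.
\end{equation}
We set $c=\eta\delta/(32n^2)$ and $q=1-c\mu\alpha$, so that $q\in[\frac{15}{16},1)$.

Next we rewrite the algorithm. The linear map
\[
S_tu=\frac{W(y(t)u)}{y(t+1)}
\]
satisfies $S_t\xs=\xs$. Since $w(t)=y(t)z(t)$, the algorithm \eqref{eq-gp} reads
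\begin{equation}\label{eq-z}
z(1)=S_0x(0),\qquad z(t+1)=S_t\Big(z(t)-\alpha\frac{\nabla F(z(t))}{y(t)}\Big)\quad\text{for }t\ge1.
\end{equation}
Remove from each cost its tangent plane at $x_*$:
\begin{equation}\label{eq-phi}
\phi_k(\xi)=f_k(x_*+\xi)-f_k(x_*)-\langle\nabla f_k(x_*),\xi\rangle,\qquad\xi\in\R^d.
\end{equation}
Convexity of the $f_k$ and strong convexity of $f$ give
\begin{equation}\label{eq-P}
\begin{gathered}
\phi_k\text{ is convex and $L_k$-smooth},\qquad\phi_k\ge\phi_k(0)=0,\\
\sum_{k=1}^n\phi_k(\xi)\ge\frac{n\mu}2\|\xi\|^2\quad\text{for all }\xi\in\R^d.
\end{gathered}
\end{equation}
One step of \eqref{eq-z} for the costs $\phi_k$ is the map
\[
U_t(v)=S_t\Big(v-\alpha\frac{\nabla\Phi(v)}{y(t)}\Big).
\]
The first result says that $U_t$ contracts towards the common minimizer $0$.

\begin{thm}\label{thm-contr}
For any functions $\phi_k$ satisfying \eqref{eq-P}, any $t\ge t_0$ and any $v\in\R^{n\times d}$,
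\[
\ny{U_t(v)}{t+1}\le q\,\ny{v}{t}.
\]
\end{thm}

The second result connects $U_t$ with the actual iterates. For $t\ge1$ define
\begin{equation}\label{eq-r}
r(t)=-\frac{\alpha}{y(t)}\sum_{s=1}^{t-1}W^sg_*,\qquad v(t)=z(t)-\xs-r(t).
\end{equation}
The sequence $\xs+r(t)$ is the trajectory with frozen gradients.

\begin{lem}\label{lem-frozen}
Let $H=a/(\sqrt\eta\,(1-\lambda))$. For all $t\ge1$ we have $\ny{r(t)}{t}\le H\|g_*\|\alpha$ and
\begin{equation}\label{eq-v}
v(t+1)=S_t\Big(v(t)-\alpha\frac{\nabla\Phi(v(t)+r(t))}{y(t)}\Big).
\end{equation}
\end{lem}

\section{Properties of $S_t$ and $U_t$}\label{sec-3}

Apart from \eqref{eq-pf}, the proof quotes only two textbook inequalities \cite[Theorem 2.1.5]{N}. If $\phi$ is convex and $\ell$-smooth on $\R^d$, then for all $\xi,h\in\R^d$,
\begin{align}
\phi(\xi+h)&\le\phi(\xi)+\langle\nabla\phi(\xi),h\rangle+\frac\ell2\|h\|^2,\label{eq-smooth}\\
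\|\nabla\phi(\xi)-\nabla\phi(0)\|^2&\le\ell\,\langle\nabla\phi(\xi)-\nabla\phi(0),\xi\rangle.\label{eq-coco}
\end{align}
We start by measuring the energy lost in the mixing step.

\begin{lem}\label{lem-mix}
Let $t\ge0$ and $u'=S_tu$. For all $1\le j,k\le n$,
\[
\ny{u}{t}^2-\ny{u'}{t+1}^2\ge\frac{\eta}{2n}\|u_j-u'_k\|^2.
\]
In particular, $\ny{S_tu}{t+1}\le\ny{u}{t}$.
\end{lem}

\begin{proof}
We have $\sum_iW_{ij}=1$, $\sum_jW_{ij}y_j(t)=y_i(t+1)$ and $\sum_jW_{ij}y_j(t)u_j=y_i(t+1)u_i'$. Expanding the squares therefore gives
\begin{equation}\label{eq-var}
\sum_{i,j}W_{ij}y_j(t)\|u_j-u_i'\|^2=\ny{u}{t}^2-\ny{u'}{t+1}^2.
\end{equation}
Form an undirected graph on the vertices $1,\dots,n,1',\dots,n'$ by joining $j$ to $i'$ when $W_{ij}>0$. It is connected, because each $i$ is joined to $i'$ and $G$ is strongly connected. So any $j$ and $k'$ are linked by a path with fewer than $2n$ edges, all distinct. Each of these edges has weight at least $\eta$ in \eqref{eq-var}. The triangle and Cauchy--Schwarz inequalities along the path give the claim.
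\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-contr}]
Put $u=v-\alpha\nabla\Phi(v)/y(t)$ and $u'=S_tu=U_t(v)$. The energies lost in the gradient step and in the mixing step are
\[
D_1=\ny{v}{t}^2-\ny{u}{t}^2,\qquad D_2=\ny{u}{t}^2-\ny{u'}{t+1}^2.
\]

Fix $j$ and write $u_j=v_j-sg$, where $s=\alpha/y_j(t)$ and $g=\nabla\phi_j(v_j)$. By \eqref{eq-t0} we have $sL_j\le2-\delta$. Hence \eqref{eq-smooth} with $h=-sg$, followed by convexity and $\phi_j(0)=0$, gives
\[
0\le\phi_j(u_j)\le\phi_j(v_j)\le\langle g,v_j\rangle.
\]
Since $\nabla\phi_j(0)=0$, the inequality \eqref{eq-coco} now yields
\[
\|v_j\|^2-\|u_j\|^2=2s\langle g,v_j\rangle-s^2\|g\|^2\ge s(2-sL_j)\langle g,v_j\rangle\ge s\delta\,\phi_j(u_j).
\]
Multiplying by $y_j(t)$ and summing over $j$, we obtain
\begin{equation}\label{eq-D1}
D_1\ge\alpha\delta\sum_{j=1}^n\phi_j(u_j)\ge0.
\end{equation}

Let $\xi$ be a row of $u'$ of largest norm, so that $\ny{u'}{t+1}^2\le n\|\xi\|^2$. Add the inequalities \eqref{eq-smooth} at the point $u_j$ with increments $\pm(\xi-u_j)$, and discard the term $\phi_j(2u_j-\xi)\ge0$. Together with Lemma \ref{lem-mix}, this gives
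\[
\phi_j(\xi)\le2\phi_j(u_j)+L_j\|\xi-u_j\|^2\le2\phi_j(u_j)+\frac{2nL_j}{\eta}D_2.
\]
We sum over $j$ and use \eqref{eq-P}, \eqref{eq-D1} and \eqref{eq-sum}:
\[
\alpha\mu\ny{u'}{t+1}^2\le2\alpha\sum_{j=1}^n\phi_j(\xi)\le\frac4\delta D_1+\frac{8n^2}{\eta}D_2\le\frac{D_1+D_2}{4c}.
\]
This says that $(1+4c\mu\alpha)\ny{u'}{t+1}^2\le\ny{v}{t}^2$. The theorem follows because $(1+4b)(1-b)^2\ge1$ for $0\le b\le\frac14$.
\end{proof}

\section{Estimate for the distance between $z_k(t)$ and $x_*$}\label{sec-4}

\begin{proof}[Proof of Lemma \ref{lem-frozen}]
The rows of $g_*$ sum to $n\nabla f(x_*)=0$. Hence $W^sg_*=(W^s-\pi1_n^\top)g_*$, and \eqref{eq-pf} gives
\[
\ny{r(t)}{t}\le\frac{\alpha}{\sqrt\eta}\sum_{s\ge1}\|W^sg_*\|\le H\|g_*\|\alpha.
\]
The definitions of $r$ and $S_t$ show that
\[
\xs+r(t+1)=S_t\Big(\xs+r(t)-\alpha\frac{g_*}{y(t)}\Big).
\]
Subtracting this from \eqref{eq-z} gives \eqref{eq-v}, since $\nabla F(z(t))-g_*=\nabla\Phi(z(t)-\xs)$.
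\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
The map $v\mapsto\alpha\nabla\Phi(v)/y(t)$ vanishes at $0$ and is Lipschitz for $\ny{\cdot}{t}$ with constant $\alpha L/\eta\le2n/\eta$. By Lemma \ref{lem-mix}, it follows that $\ny{U_t(v)}{t+1}\le B\ny{v}{t}$ for every $t$, where $B=1+2n/\eta$. It also follows that the right side of \eqref{eq-v} differs from $U_t(v(t))$ by at most $(\alpha L/\eta)\ny{r(t)}{t}$ in the norm $\ny{\cdot}{t+1}$. With Theorem \ref{thm-contr}, we obtain
\begin{equation}\label{eq-rec}
\ny{v(t+1)}{t+1}\le q_t\ny{v(t)}{t}+\frac{\alpha L}{\eta}\ny{r(t)}{t},\qquad
q_t=\begin{cases}B,&t<t_0,\\ q,&t\ge t_0.\end{cases}
\end{equation}

As $q\ge\frac12$, a product of $m$ consecutive factors $q_t$ is at most $Mq^m$, where $M=(2B)^{t_0}$. Also $v(1)=S_0(x(0)-\xs)$, so $\ny{v(1)}{1}\le\|x(0)-\xs\|$. Iterating \eqref{eq-rec} and using the bound on $r$ from Lemma \ref{lem-frozen}, we find for $t\ge0$ that
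\[
\ny{v(t+1)}{t+1}\le Mq^t\|x(0)-\xs\|+\frac{M}{1-q}\cdot\frac{LH\|g_*\|\alpha^2}{\eta}.
\]
Finally, $z-\xs=v+r$, $y_k(t+1)\ge\eta$ and $1-q=c\mu\alpha$. Therefore
\[
\sqrt\eta\,\|z_k(t+1)-x_*\|\le Mq^t\|x(0)-\xs\|+\Big(\frac{ML}{c\eta\mu}+1\Big)H\|g_*\|\alpha.
\]
This is \eqref{eq-main}, because $L\ge\mu$ and $\eta,c,H,M$ depend only on $W$ and $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-cck}]
In Case 1 the cost $f$ is $\mu$-strongly convex with $\mu=\frac1n\sum_k\mu_k$, and we take $\delta=\min_k\frac{\mu_k}{L_k+\mu_k}$. In Case 2 we take $\delta=\frac{\epsilon}{L+\epsilon}$. In both cases the local costs are convex, and \eqref{eq-step} holds with this single $\delta$ for all $\alpha\in(0,\alpha_0]$. Hence \eqref{eq-main} gives \eqref{eq-meaning}.
\end{proof}

\section{Convergence of the iterates to a limit}\label{sec-5}

On the way to Theorem \ref{thm-cck}, the work \cite{CCK} shows that the iterates have a limit. This can be recovered from the estimates above.

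\begin{prop}\label{prop-limit}
In both cases of Theorem \ref{thm-cck} and for each $\alpha\in(0,\alpha_0]$, the sequence $z_k(t)$ converges at a linear rate to a point $z_k^\alpha$ with $\|z_k^\alpha-x_*\|\le K\frac L\mu\|g_*\|\alpha$.
\end{prop}

\begin{proof}
For each $t\ge1$, define $\phi_k$ by \eqref{eq-phi} with $z_k(t)$ in place of $x_*$. Then \eqref{eq-P} still holds, since $\phi_k(\xi)\ge\frac{\mu_k}2\|\xi\|^2$ in Case 1 and $\phi_k(\xi)=\frac12\xi^\top A_k\xi$ in Case 2. Instead of \eqref{eq-r}, put
\[
v(t)=\frac{w(t+1)-w(t)}{y(t)},\qquad r(t)=z(t+1)-\frac{y(t+1)z(t+1)}{y(t)},
\]
so that $v(t)+r(t)=z(t+1)-z(t)$. Subtracting two consecutive instances of the relation $w(t+1)=W(w(t)-\alpha\nabla F(z(t)))$ gives \eqref{eq-v}, and hence \eqref{eq-rec}.

The iterates are bounded by Theorem \ref{thm-main}, so $r(t)=O(\lambda^t)$ by \eqref{eq-pf}. Then \eqref{eq-rec} gives $v(t)=O(\theta^t)$ for any $\theta\in(\max\{q,\lambda\},1)$. Thus $w(t)$, and with it $z(t)=w(t)/y(t)$, converges with error $O(\theta^t)$. The bound on the limit follows from \eqref{eq-main}.
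\end{proof}

\begin{rem}
We have not optimized $c$. In Case 1, the same proof gives the explicit rate $1-C\alpha$ of \cite{CCK}, where $C=\min_k\frac{\mu_kL_k}{n\pi_k(\mu_k+L_k)}$. Indeed, a gradient step of length $s$ for $\phi_k$ is Lipschitz with constant $\max\{|1-s\mu_k|,|1-sL_k|\}$; see \cite[(28)]{LM}. At $s=\alpha/(n\pi_k)$ this is at most $1-C\alpha$, and $1-C\alpha\ge\frac12$. Taking $s=\alpha/y_k(t)$ and using \eqref{eq-pf}, we get \eqref{eq-rec} with $q_t=(1-C\alpha)(1+K'\lambda^t)$, where $K'$ depends only on $W$. The rest of the proof of Theorem \ref{thm-main} then applies with $q=1-C\alpha$ and $M=e^{K'/(1-\lambda)}$.
\end{rem}

\begin{rem}
Under the weaker hypotheses of Theorem \ref{thm-main}, the map $T_\alpha(w)=W(w-\alpha\nabla F(w/(n\pi)))$ of \cite{CCK} need not be a contraction in any norm. Take $n=2$, $d=1$, $W_{ij}=\frac12$, $f_1(x)=\max\{x,0\}^2$ and $f_2(x)=\min\{x,0\}^2$. Then $f(x)=\frac12x^2$ is strongly convex. On the open set $\{w_1<0<w_2\}$, however, $T_\alpha$ coincides with $W$, which preserves differences parallel to $(1,1)$.
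\end{rem}

\end{document}
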